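\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pref}{\mathbf{P}}
\newcommand{\WS}{\mathit{WS}}
\newcommand{\RV}{\mathit{RV}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}

\title{The Watershed Method:\\ Independence beyond Quasi-Pareto Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"oring, Brill, and Heitzig proved that, on uniquely weighted profiles, the winner of the \emph{River} method is unaffected by quasi-Pareto-dominated alternatives. Such an alternative $x$ is covered by some $y$ whose margin over $x$ is at least as large as every defeat of $x$ \emph{and} every victory of $x$. We introduce \emph{Watershed}, a resolute and monotonic refinement of Split Cycle for which \emph{either one} of these two bounds suffices on uniquely weighted profiles. With ties broken by a fixed voter, it is independent of Smith-dominated and Pareto-dominated alternatives on all profiles. No monotonic refinement of Split Cycle can dispense with both bounds. More generally, we split quasi-Pareto dominance into four conditions and determine which of the resulting independence properties such a refinement can combine on uniquely weighted profiles. There are exactly two maximal combinations, attained by Watershed and by River. Watershed is not independent of clones, and our algorithm for it takes time exponential in the number of alternatives.
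\end{abstract}

\section{Introduction}

Voting methods turn individual rankings into a collective choice. When one alternative wins all of its majority comparisons, it is the natural choice. Otherwise, a majority may prefer some rival to the selected alternative. The selection can then be defended by a chain of majorities that leads back to the rival and is nowhere weaker than the objection. Alternatives that can always be defended like this are called \emph{immune} \cite{heitzig02}. \emph{Split Cycle} \cite{splitcycle} returns all of them, and \emph{Ranked Pairs} \cite{tideman}, \emph{Beat Path} \cite{schulze}, \emph{Stable Voting} \cite{stable}, and \emph{River} \cite{river} choose among them.

One would also like the outcome to be unaffected by the nomination of inferior alternatives. A classical form of this requirement is \emph{independence of Pareto-dominated alternatives} (IPDA) \cite{fishburn}. D\"oring, Brill, and Heitzig \cite{river} showed that River, which goes back to a 2004 proposal of Heitzig, satisfies IPDA with a suitable tiebreaker, while the other four methods do not. Their strongest result \cite[Theorem~4.10]{river} extends this to \emph{quasi-Pareto dominance}. Here $y$ defeats $x$ and four conditions hold:
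\begin{enumerate}[label=(\arabic*),noitemsep]
\item every victory of $x$ is matched by an at least equally strong victory of $y$;
\item every defeat of $y$ is matched by an at least equally heavy defeat of $x$;
\item the margin of $y$ over $x$ is at least that of every defeat of $x$;
\item the margin of $y$ over $x$ is at least that of every victory of $x$.
\end{enumerate}
Conditions (1) and (2) say that $y$ \emph{covers} $x$ in the weighted sense \cite{duttalaslier}.

This notion still leaves room for agenda manipulation. Condition (3) can be destroyed by making $x$ \emph{worse}, namely by letting it lose heavily to a third alternative. The nomination of such an $x$ can turn a Condorcet loser into the River winner (Example~\ref{ex:main}). We therefore ask which of the four conditions are needed if winners are to be immune and the method is to be monotonic.

\subsection*{Our contribution}

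We answer this question for uniquely weighted profiles, that is, profiles without zero or tied margins.
\begin{itemize}
\item We construct \emph{Watershed}, a resolute and monotonic refinement of Split Cycle. It is independent of every $x$ that is covered by some $y$ satisfying (3) \emph{or} (4) (Theorem~\ref{thm:ws}). River does not have this property.
\item For River itself, we show that (2) or (4) may be omitted (Theorem~\ref{thm:rv}).
\item No monotonic refinement of Split Cycle can omit (1), or two conditions at once. Nor can a single one allow both the omission of (2) and the omission of (3) (Theorem~\ref{thm:imp}).
\end{itemize}
Thus Watershed and River attain the only two maximal possibilities (Theorem~\ref{thm:main}). On profiles with ties, broken by a fixed voter, Watershed remains monotonic and independent of Smith-dominated and Pareto-dominated alternatives. It does not retain River's independence of clones, and we know no polynomial-time algorithm for it.

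Later work on River concerns the computation of winners under parallel-universe tiebreaking \cite{put,malanowski}; we know of no earlier strengthening of its independence theorem. For \emph{unweighted} covering, a conflict between independence and monotonicity has been noted informally under a tiebreaking assumption \cite{electowiki}, whereas the irresolute minimal covering set of a tournament has both properties \cite{dutta,laslier}. Our impossibility concerns weighted covering and also applies to irresolute methods.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ws} defines Watershed and shows that it selects one immune alternative. Section~\ref{sec:axioms} contains the axiomatic results. Two auxiliary statements, marked $(\star)$, are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{profile} $\Pref=(\succ_1,\dots,\succ_n)$ consists of $n\ge1$ linear orders on a finite nonempty set $A$ of alternatives. We write $\Pref|_Z$ for its restriction to $Z\subseteq A$, and $\Pref_{-x}$ for its restriction to $A\setminus\{x\}$. The \emph{margin} of $x$ over $y$ is
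\[
m(x,y)=|\{i: x\succ_i y\}|-|\{i: y\succ_i x\}|,
\]
and $x$ \emph{defeats} $y$ if $m(x,y)>0$. The \emph{Smith set} is the smallest nonempty set whose members defeat all non-members, and the non-members are \emph{Smith-dominated}. We say that $y$ \emph{Pareto-dominates} $x$ if $m(y,x)=n$. It \emph{covers} $x$ if $m(y,x)>0$ and $m(y,z)\ge m(x,z)$ for all $z\notin\{x,y\}$. Since rankings are transitive, Pareto dominance implies covering.

\subsection{Immunity and Social Choice Functions}

An alternative $w$ is \emph{immune} if, whenever $m(z,w)>0$, some path of defeats from $w$ to $z$ has all its margins at least $m(z,w)$. A \emph{social choice function} $F$ assigns a nonempty set $F(\Pref)\subseteq A$ to every profile. It is \emph{resolute} if this set is always a singleton, and it is a \emph{refinement of Split Cycle} if it selects only immune alternatives.

To \emph{raise} $w$ is to move it up in some rankings, keeping the order of the other alternatives. We call $F$ \emph{monotonic} if a winner remains a winner when it is raised. It satisfies \emph{ISDA} (respectively \emph{IPDA}) if $F(\Pref)=F(\Pref_{-x})$ whenever $x$ is Smith-dominated (respectively Pareto-dominated).

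\subsection{Tiebreaking and Uniquely Weighted Profiles}\label{sec:ties}

A profile is \emph{uniquely weighted} if no two ordered pairs of distinct alternatives have the same margin. In particular, no such margin is zero. For general profiles we break ties by a fixed voter, an idea of Zavist and Tideman \cite{zavist}.

Sort all ordered pairs $(a,b)$ of distinct alternatives by decreasing margin. Among pairs of equal margin, the one whose tail $a$ is \emph{higher} in $\succ_1$ comes first. If the tails also agree, the one whose head $b$ is \emph{lower} in $\succ_1$ comes first. A pair is an \emph{edge} if it precedes its reverse. So $(a,b)$ is an edge if $m(a,b)>0$, or if $m(a,b)=0$ and $a\succ_1b$. The edges form a tournament, and we list them in the above order as $e_1,\dots,e_r$. An edge is \emph{inside} $Z$ if both its ends lie in $Z$. The list for $\Pref|_Z$ is the sublist of edges inside $Z$.

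\begin{observation}\label{obs:raise}
Let $\Pref'$ arise from $\Pref$ by raising $w$. Suppose that the pair $e$ does not enter $w$ and the pair $f$ does not leave $w$. If $e$ precedes $f$ in $\Pref$, then it does so in $\Pref'$. In particular, every edge of $\Pref$ not entering $w$ is an edge of $\Pref'$, and every edge of $\Pref'$ not leaving $w$ is an edge of $\Pref$.
\end{observation}

Indeed, the margin of $e$ does not fall and that of $f$ does not rise. Moreover, neither the tail of $f$ nor the head of $e$ overtakes any alternative in $\succ_1$. The last sentence follows by comparing a pair with its reverse.

\subsection{River}

River ($\RV$) builds a \emph{diagram} on $A$ by going through $e_1,\dots,e_r$. An edge is accepted unless its head already has an accepted incoming edge or it would close a cycle of accepted edges. The result is a single rooted tree, since the edge between two remaining roots would have been accepted. Its root wins. Every edge into the root closes a cycle with earlier edges, so the root is immune. D\"oring et al.\ \cite{river} also show monotonicity; we verify it for our tiebreaker in the appendix.

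\begin{proposition}[$\star$]\label{prop:rvmono}
River is monotonic.
\end{proposition}

\section{The Watershed Method}\label{sec:ws}

River attaches an alternative to the tail of its first accepted incoming edge and disregards its later defeats. This causes the problem mentioned in the introduction: a poor copy $x$ of $y$ can be attached to a third alternative, which then profits from the victories of $x$.

Watershed keeps track of all defeats. An edge $(a,b)$ counts against $b$ only if it is backed by a set of alternatives that contains $a$, omits $b$, and intersects every set that has backed an edge against $a$. The idea of answering every attack on an attacker is reminiscent of Dung's notion of defence \cite{dung}.

\begin{definition}\label{def:ws}
\emph{Watershed} ($\WS$) processes the edges $e_1,\dots,e_r$ in order. \emph{Stage} $s$ is the moment after $s$ edges have been processed. For every alternative, the method records certain subsets of $A$ as \emph{challenges} to it, and marks some of these as \emph{decisive}. At stage $0$ there are no challenges. At every stage we use the following terms.
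\begin{itemize}[noitemsep]
\item A set \emph{shields} $b$ if it meets every challenge to $b$ recorded so far.
\item A set \emph{claims} $b$ if it meets every decisive challenge to $b$ recorded so far.
\item An enumeration $x_1,\dots,x_k$ of a set is \emph{admissible} if $\{x_1,\dots,x_{i-1}\}$ claims $x_i$ for all $i$. A set with an admissible enumeration is a \emph{basin}.
\end{itemize}
The edge $e_s=(a,b)$ is processed as follows, with all terms referring to stage $s-1$.
\begin{enumerate}[noitemsep]
\item Every basin $Y$ with $a\in Y$ and $b\notin Y$ that shields $a$ is recorded as a challenge to $b$ \emph{via} $e_s$.
\item This challenge is decisive if $Y$ also claims $b$.
\end{enumerate}
The winners are the alternatives that are still unchallenged at stage $r$.
\end{definition}

\begin{example}\label{ex:main}
Consider the following margins.
\[
\begin{array}{cccccccccc}
(c,x)&(a,x)&(b,x)&(w,a)&(a,b)&(b,w)&(x,w)&(b,c)&(a,c)&(w,c)\\
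20&18&16&14&12&10&8&6&4&2
\end{array}
\]
Here $b$ covers $x$, and $m(b,x)$ exceeds the margin of the only victory of $x$. Without $x$, only $w$ is immune and $c$ is a Condorcet loser. With $x$, River accepts $(c,x)$, $(w,a)$, $(a,b)$, and $(x,w)$, and so elects $c$.

Watershed records $\{a\}$ as a challenge to $x$. It then records $\{w\}$ and $\{w,a\}$ as decisive challenges to $a$ and $b$, respectively. From then on, every basin containing $a$ or $b$ contains $w$. Hence there is no challenge via $(b,w)$. There is none via $(x,w)$ either, because a set that shields $x$ contains $a$. So $w$ still wins.
\end{example}

We collect some immediate consequences of the definition. Part (b) implies that the basins form an antimatroid \cite{greedoids}, though we need no results about antimatroids. Throughout, statements containing ``(decisive)'' or ``(claims)'' are to be read twice: once for challenges and shielding, and once for decisive challenges and claiming.

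\begin{observation}\label{obs:basic}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item A set that shields $b$ claims $b$. Both properties pass to supersets and to earlier stages. A basin is also a basin at all earlier stages.
\item Initial segments of admissible enumerations are basins, and so are unions of basins. If a basin $X$ claims $b$, then $X\cup\{b\}$ is a basin.
\item If $Y$ is a (decisive) challenge via $e_s=(a,b)$, then so is every basin at stage $s-1$ that includes $Y$ and omits $b$.
\item The singleton $\{b\}$ is a basin if and only if $b$ is unchallenged.
\end{enumerate}
\end{observation}

For unions, concatenate the enumerations and skip repetitions. For (d), note that the earliest challenges to $b$ are decisive.

\begin{proposition}
Watershed is resolute.
\end{proposition}

\begin{proof}
Processing $(a,b)$ creates challenges only to $b$. If $Y$ is such a challenge, the first element of an admissible enumeration of $Y$ is unchallenged and differs from $b$. Hence some alternative is unchallenged at every stage. If both ends of an edge $(a,b)$ were unchallenged at stage $r$, then $\{a\}$ would have been a challenge via $(a,b)$, a contradiction.
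\end{proof}

The next lemma allows us to discard alternatives. Call a nonempty set $Z\subseteq A$ \emph{sealed up to $t$} if the following holds whenever $s\le t$ and $e_s$ leads from $A\setminus Z$ to some $b\in Z$:
\begin{quote}
For each (decisive) challenge $Y$ via $e_s$, there is a (decisive) challenge $Y'$ to $b$ via an earlier edge inside $Z$ such that every basin at stage $s-1$ that meets $Y'$ also meets $Y$.
\end{quote}
This is trivially true if none of $e_1,\dots,e_t$ enters $Z$ from outside.

\begin{lemma}\label{lem:sealed}
Let $Z$ be sealed up to $t$, and let $s\le t$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $e_s$ is inside $Z$ and $Y$ is a (decisive) challenge via $e_s$, then so is $Y\cap Z$.
\item At stage $s$, let $X$ be a basin and $b\in Z$. If $X$ meets all (decisive) challenges to $b$ that are subsets of $Z$, then $X\cap Z$ shields (claims) $b$.
\item At stage $s$, if $X$ is a basin, then so is $X\cap Z$.
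\end{enumerate}
If $t=r$, then $\WS(\Pref)=\WS(\Pref|_Z)$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Part (a) follows from (b) and (c) at stage $s-1$. In (b), part (a) for the steps up to $s$ shows that $X\cap Z$ meets all (decisive) challenges to $b$ via edges inside $Z$. By induction, $X\cap Z$ is a basin at all stages before $s$. Since $Z$ is sealed, $X\cap Z$ therefore meets the remaining (decisive) challenges to $b$ as well. For (c), apply (b) to the initial segments of an admissible enumeration of $X$.

Now let $t=r$. Run Watershed on $\Pref$ and $\Pref|_Z$ side by side, letting the second run pause at edges that are not inside $Z$. We show by induction that its (decisive) challenges to each $b\in Z$ are exactly those of the first run that are subsets of $Z$. Suppose this holds at stage $s$. By (b), a basin $X\subseteq Z$ of the first run shields (claims) the same elements of $Z$ in both runs. By induction on the length of an enumeration, both runs then have the same basins contained in $Z$ at stage $s$. The assertion for stage $s+1$ follows. At stage $r$, the winner of $\Pref|_Z$ forms a singleton basin in both runs, so it also wins in $\Pref$.
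\end{proof}

\begin{proposition}
Watershed is a refinement of Split Cycle.
\end{proposition}

\begin{proof}
Let $w$ win, and let $e_{t+1}=(z,w)$ have positive margin. Let $Z$ be the set of alternatives that cannot be reached from $w$ along $e_1,\dots,e_t$. These edges have margin at least $m(z,w)$, so it suffices to show that $z\notin Z$. Suppose that $z\in Z$. None of $e_1,\dots,e_t$ enters $Z$ from outside, so $Z$ is sealed up to $t$.

We show by induction that $Z$ is a basin at every stage $s\le t$. This is clear for $s=0$. Let $e_s=(a,b)$. We may assume that $b\in Z$, hence $a\in Z$, and that there is a challenge via $e_s$. By Lemma~\ref{lem:sealed}(a), there is such a challenge $Y\subseteq Z$. Take admissible enumerations of $Y$ and $Z$ at stage $s-1$ and concatenate them, skipping repetitions. The result is admissible at stage $s-1$ and lists $a$ before $b$. All new challenges are challenges to $b$ and contain $a$, so it is still admissible at stage $s$.

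At stage $t$, the basin $Z$ shields $z$, because every challenge to $z$ contains the tail of its edge, and this tail lies in $Z$. Since $w\notin Z$, the set $Z$ is a challenge to $w$ via $e_{t+1}$, a contradiction.
\end{proof}

Given the edge list, the winner can be found with $O(|A|^3\,2^{|A|})$ operations on tables indexed by the subsets of $A$. For each edge, dynamic programming over subsets finds the basins, and then the sets whose complement contains a new (decisive) challenge, in $O(|A|\,2^{|A|})$ operations.

\section{Axiomatic Properties}\label{sec:axioms}

Table~\ref{tab:overview} compares Watershed with River. By construction, Watershed is neutral, and it is anonymous on uniquely weighted profiles. From Split Cycle it inherits the Condorcet winner and loser criteria, the Smith criterion, and Pareto efficiency \cite{splitcycle}. We begin with monotonicity.

\begin{table}[ht]
\centering
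\begin{tabular}{lcc}
\toprule
 & River & Watershed\\
\midrule
Monotonicity, ISDA, IPDA & \yes\ \cite{river} & \yes\\
$1234$-independence (quasi-Pareto) & \yes\ \cite{river} & \yes\\
$123$-independence & \yes & \yes\\
$124$-independence & \no & \yes\\
$134$-independence & \yes & \no\\
$S$-independence for any other $S$ & \no & \no\\
\bottomrule
\end{tabular}
\caption{Properties of the two methods. The first row holds on all profiles with a suitable tiebreaker. The other rows refer to uniquely weighted profiles (Definition~\ref{def:dom}).}
\label{tab:overview}
\end{table}

\begin{theorem}\label{thm:mono}
Watershed is monotonic on all profiles.
\end{theorem}

\begin{proof}
Let $w$ win in $\Pref$, and let $\Pref'$ arise by raising $w$. We prove two statements for every edge $g$ of $\Pref'$, by induction along the edge list of $\Pref'$.
\begin{enumerate}[label=(\Roman*),noitemsep]
\item Every (decisive) challenge via $g$ in $\Pref'$ that omits $w$ is a (decisive) challenge via $g$ in $\Pref$.
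\item Every (decisive) challenge via $g$ in $\Pref$ that contains $w$ is a (decisive) challenge via $g$ in $\Pref'$.
\end{enumerate}
A challenge to $w$ omits $w$, so (I) implies that $w$ wins in $\Pref'$.

For (I), let $Y$ be such a challenge. It contains the tail of $g$, so $g$ does not leave $w$ and is an edge of $\Pref$. Let $W$ be any (decisive) challenge in $\Pref$ via an edge $f$ that precedes $g$ in $\Pref$. As $w$ wins in $\Pref$, the edge $f$ does not enter $w$. By Observation~\ref{obs:raise}, it is an edge of $\Pref'$ and precedes $g$ there. By Observation~\ref{obs:basic}, $W\cup\{w\}$ is a (decisive) challenge via $f$ in $\Pref$, and by (II) it is one in $\Pref'$. Consequently, if a set omitting $w$ shields (claims) an alternative just before $g$ in $\Pref'$, then it does so just before $g$ in $\Pref$. Applying this to $Y$ and to the initial segments of an admissible enumeration of $Y$ proves (I).

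For (II), let $Y$ be such a challenge. It omits the head of $g$, so $g$ does not enter $w$. Let $W$ be any (decisive) challenge in $\Pref'$ with $w\notin W$, via an edge $f$ that precedes $g$ in $\Pref'$. By (I), it is a (decisive) challenge via $f$ in $\Pref$. Since $f$ does not leave $w$, Observation~\ref{obs:raise} shows that $g$ cannot precede $f$ in $\Pref$. Consequently, if a set containing $w$ shields (claims) an alternative just before $g$ in $\Pref$, then it does so just before $g$ in $\Pref'$. As $w$ is unchallenged in $\Pref$, the set $Y$ has an admissible enumeration there that starts with $w$. By (I), $w$ is also unchallenged just before $g$ in $\Pref'$. Hence this enumeration is admissible in $\Pref'$, and (II) follows.
\end{proof}

\subsection{Independence of Smith-Dominated Alternatives}

\begin{theorem}
Watershed satisfies ISDA on all profiles.
\end{theorem}

\begin{proof}
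Let $Z$ be the Smith set of $\Pref$ and let $x\notin Z$. No edge of $\Pref$ or $\Pref_{-x}$ enters $Z$ from outside. Lemma~\ref{lem:sealed} gives $\WS(\Pref)=\WS(\Pref|_Z)=\WS(\Pref_{-x})$.
\end{proof}

\subsection{Independence beyond Quasi-Pareto Dominance}

We now make the four conditions from the introduction precise.

\begin{definition}\label{def:dom}
Let $m(y,x)>0$. Consider the following conditions, each for all $z\notin\{x,y\}$.
\begin{enumerate}[label=(D\arabic*),noitemsep,leftmargin=3.5em]
\item $m(y,z)\ge m(x,z)$ whenever $m(x,z)$ is nonnegative.
\item $m(z,x)\ge m(z,y)$ whenever $m(z,y)$ is nonnegative.
\item $m(y,x)\ge m(z,x)$.
\item $m(y,x)\ge m(x,z)$.
\end{enumerate}
For $S\subseteq\{1,2,3,4\}$, we say that $y$ \emph{$S$-dominates} $x$ if (D$i$) holds for all $i\in S$. A social choice function $F$ is \emph{$S$-independent} if $F(\Pref)=F(\Pref_{-x})$ whenever $\Pref$ is uniquely weighted and $x$ is $S$-dominated in $\Pref$.
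\end{definition}

We abbreviate $\{1,2,4\}$ as $124$, and so on. Thus $12$-dominance is covering and $1234$-dominance is quasi-Pareto dominance. If $S\subseteq S'$, then $S$-independence implies $S'$-independence. We first establish what cannot be achieved.

\begin{theorem}\label{thm:imp}
Let $F$ be a refinement of Split Cycle, not necessarily resolute.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $F$ is neither $13$-independent nor $234$-independent.
\item If $F$ is monotonic, it is not $12$-independent.
\item If $F$ is monotonic, it is not both $124$-independent and $134$-independent.
\end{enumerate}
Profiles with at most four, five, and seven alternatives, respectively, suffice to show this.
\end{theorem}

\begin{proof}
We specify profiles by even margins and realize them by the standard construction \cite{mcgarvey,debord}. For an edge $(u,v)$ of margin $2k$, take $k$ copies of each of the rankings $u,v,z_1,\dots,z_\ell$ and $z_\ell,\dots,z_1,u,v$. For each $u\ne w$, also add many pairs of mutually reversed rankings, one of which places $u$ directly above $w$. These pairs change no margin. They allow us, by raising $w$, to increase $m(w,u)$ by a prescribed even amount without affecting any other comparison.

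Each profile below contains a cycle with $m(w,a)>m(a,b)>m(b,w)>0$.

\smallskip
(a) Consider the following two profiles.
\[
\begin{array}{c|cccccc}
 &(w,a)&(a,b)&(b,w)&(a,d)&(b,d)&(d,w)\\\hline
\Pref_1&12&10&8&2&4&6\\
\Pref_2&6&4&2&8&12&10
\end{array}
\]
The alternative $b$ $13$-dominates $d$ in $\Pref_1$ and $234$-dominates $d$ in $\Pref_2$. Without $d$, only $w$ is immune. So the respective independence property would make $w$ win in $\Pref_1$ or $\Pref_2$. But $w$ is immune in neither. In $\Pref_1$ every edge into $d$ is weaker than $(d,w)$, and in $\Pref_2$ the only edge out of $w$ is weaker than $(d,w)$.

\smallskip
(b) Suppose that $F$ is $12$-independent, and let $\Pref$ have the following margins.
\[
\begin{array}{cccccccccc}
(c,b)&(c,a)&(b,d)&(w,c)&(d,w)&(b,w)&(a,b)&(a,d)&(c,d)&(w,a)\\
2&4&6&8&12&14&16&18&20&22
\end{array}
\]
Here $b$ covers $d$. In $\Pref_{-d}$, each of $a,b,c$ has a defeat that is stronger than all its victories, so none of them is immune. Hence $F(\Pref)=F(\Pref_{-d})=\{w\}$.

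Raise $w$ until $m(w,b)=10$, and call the result $\Pref'$. By monotonicity, $w\in F(\Pref')$. In $\Pref'$, the margins of $c$ over $w,a,d$ are $-8,4,20$, and those of $b$ are $-10,-16,6$. So $c$ covers $b$. After $b$ is deleted, $c$ covers $a$, since $-8\ge-22$ and $20\ge18$. Therefore $w$ wins in $\Pref'|_{\{w,c,d\}}$. There it loses to $d$ by $12$ and its only victory has margin $8$, so it is not immune.

\smallskip
(c) Suppose that $F$ has both properties, and let $\Pref$ have the following margins.
\[
\begin{array}{ccccccc}
(w,c)&(a,c)&(b,c)&(a,d_2)&(b,d_2)&(c,d_2)&(a,d_3)\\
2&4&6&8&10&12&14\\[4pt]
(b,d_3)&(d_3,w)&(d_2,w)&(d_1,w)&(b,w)&(a,b)&(w,a)\\
16&22&24&26&28&30&32\\[4pt]
(a,d_1)&(b,d_1)&(d_2,d_3)&(d_1,d_2)&(d_1,d_3)&(c,d_1)&(c,d_3)\\
34&36&38&40&42&44&46
\end{array}
\]
Here $d_2$ $124$-dominates $d_3$. After $d_3$ is deleted, $d_1$ $134$-dominates $d_2$. After $d_2$ is deleted too, $b$ $124$-dominates $d_1$. In each case the only victory of the dominated alternative is over $w$. On $\{w,a,b,c\}$ only $w$ is immune, so $F(\Pref)=\{w\}$.

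Raise $w$ until $m(w,d_1)=18$ and $m(w,d_2)=20$. It remains a winner. Now $d_1$ $134$-dominates $d_2$, and after $d_2$ is deleted, $c$ $134$-dominates $d_1$. In both cases the only victory of the dominated alternative is over $d_3$. Hence $w$ wins on $\{w,a,b,c,d_3\}$. There every edge from $\{w,a,b\}$ to $\{c,d_3\}$ has margin at most $16$, while $m(d_3,w)=22$. So $w$ is not immune.
\end{proof}

Theorem~\ref{thm:imp} persists if the omitted conditions are merely relaxed, by multiplying their right-hand sides by any fixed $\alpha\in(0,1)$. To see this, add a large even constant to every margin listed in the proof. This preserves all comparisons used there. In each domination of some $x$ by some $y$ that we used, $y$ defeats every alternative that $x$ defeats. Hence all four relaxed conditions hold once the ratio of any two positive margins exceeds $\alpha$.

For the positive results, we translate the conditions into statements about the edge list. Let $(y,x)$ be an edge.
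\begin{enumerate}[label=(E\arabic*),noitemsep,leftmargin=3.5em]
\item If $(x,z)$ is an edge, then $(y,z)$ is an earlier edge.
\item If $(z,y)$ is an edge, then $(z,x)$ is an earlier edge.
\item The edge $(y,x)$ precedes all other edges into $x$.
\item The edge $(y,x)$ precedes all edges out of $x$.
\end{enumerate}
The following is immediate from the order defined in Section~\ref{sec:ties}.

\begin{observation}\label{obs:de}
Condition \textup{(D$i$)} implies \textup{(E$i$)} if its inequalities are strict, as they are in uniquely weighted profiles. For $i\in\{1,2,4\}$, it also implies \textup{(E$i$)} if $y\succ_1x$.
\end{observation}

The key fact is that any challenge made through $x$ has already been made through $y$.

\begin{lemma}\label{lem:replace}
Assume \textup{(E1)} and \textup{(E2)}, and let $Y$ be a (decisive) challenge via $e_s=(x,z)$. Then $Y$ shields $y$ at stage $s-1$, and $Y\cup\{y\}$ is a (decisive) challenge via the earlier edge $(y,z)$.
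\end{lemma}

\begin{proof}
Let $W$ be a challenge via an edge $(a,y)$ that precedes $e_s$. If $x\in W$, then $W$ meets $Y$. Otherwise $W$ is also a challenge via $(a,x)$, which comes earlier by (E2). Then $W$ meets $Y$ because $Y$ shields $x$. Thus $Y$ shields $y$ at stage $s-1$.

At that stage, $Y\cup\{y\}$ is therefore a basin that shields $y$ and omits $z$. It also claims $z$ if $Y$ is decisive. These properties hold at all earlier stages, and $(y,z)$ precedes $e_s$ by (E1).
\end{proof}

\begin{theorem}\label{thm:ws}
Watershed is $123$-independent and $124$-independent, and it satisfies IPDA on all profiles. More generally, $\WS(\Pref)=\WS(\Pref_{-x})$ holds in any profile in which some edge $(y,x)$ satisfies \textup{(E1)}, \textup{(E2)}, and at least one of \textup{(E3)} and \textup{(E4)}.
\end{theorem}

\begin{proof}
If $y$ Pareto-dominates $x$, then $y$ $124$-dominates $x$ and $y\succ_1x$. By Observation~\ref{obs:de}, it thus suffices to prove the last statement. Let $Z=A\setminus\{x\}$.

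\smallskip
\emph{Case 1: \textup{(E4)} holds.} By Lemma~\ref{lem:sealed}, it suffices to show that $Z$ is sealed up to $r$. Let $Y$ be a (decisive) challenge via $e_s=(x,z)$, and take $Y'=Y\cup\{y\}$ from Lemma~\ref{lem:replace}. Suppose that some basin $X$ at stage $s-1$ meets $Y'$ but not $Y$. Then $y\in X$, $y\notin Y$, and $x\notin X$.

If $X$ shields $y$ at stage $s-1$, then $X$ is a challenge via $(y,x)$, which precedes $e_s$ by (E4). This is impossible, because $Y$ shields $x$ and is disjoint from $X$.

Hence some challenge $W$ to $y$, via an edge $e_h$ with $h<s$, is disjoint from $X$. The set $W\cup Y$ is a basin at stage $h-1$ and omits $y$, so it is also a challenge via $e_h$. It is decisive, because $Y$ shields $y$ at stage $h-1$ by Lemma~\ref{lem:replace}. But $W\cup Y$ is disjoint from $X$, although $X$ is a basin containing $y$ at stage $s-1\ge h$. This is a contradiction.

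\smallskip
\emph{Case 2: \textup{(E3)} holds.} Let $(y,x)=e_g$. By (E3) and (E2), no earlier edge enters $x$ or $y$. Thus $\{x\}$ and $\{y\}$ are basins before stage $g$, and $\{y\}$ is a decisive challenge via $e_g$. Every decisive challenge to $x$ contains $y$, since it either comes via $e_g$ or has to meet $\{y\}$. We obtain two facts.
\begin{enumerate}[label=(\roman*),noitemsep]
\item At every stage, every set containing $y$ claims $x$.
\item From stage $g$ on, every admissible enumeration that lists $x$ lists $y$ before it.
\end{enumerate}
Call a set \emph{balanced} if it contains both or neither of $x$ and $y$, and let $\overline X$ be the smallest balanced superset of $X$. If $X$ is a basin, then so is $\overline X$. This follows from (i) if $y\in X$. If $X$ contains $x$ but not $y$, then by (ii) we are before stage $g$, when $\{y\}$ is a basin.

Moreover, a basin containing $x$ and $y$ has an admissible enumeration with $x$ directly after $y$. Before stage $g$, move $y,x$ to the front. From stage $g$ on, move $x$ forward, using (i) and (ii).

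Run Watershed on $\Pref$ and $\Pref_{-x}$ side by side, letting the second run pause at edges incident to $x$. We prove the following for all edges $e$ inside $Z$, by induction along the edge list.
\begin{quote}
$(\ast)$\quad A balanced set $Y$ is a (decisive) challenge via $e$ in $\Pref$ if and only if $Y\cap Z$ is a (decisive) challenge via $e$ in $\Pref_{-x}$.
\end{quote}
Assume $(\ast)$ up to stage $s$. Let $X$ be balanced and $b\in Z$. We first show that, at stage $s$, the set $X$ shields (claims) $b$ in $\Pref$ if and only if $X\cap Z$ does so in $\Pref_{-x}$.

For the forward direction, let $W$ be a (decisive) challenge to $b$ in $\Pref_{-x}$. By $(\ast)$, $X$ meets $\overline W$. Two balanced sets that meet have a common element in $Z$, so $X\cap Z$ meets $W$.

For the converse, let $Y$ be a (decisive) challenge to $b$ in $\Pref$ via $e_h$, where $h\le s$. Then $\overline Y$ is a (decisive) challenge to $b$ via an edge inside $Z$ that comes no later than $e_h$. If $e_h$ leaves $x$, this is Lemma~\ref{lem:replace}. Otherwise it follows from Observation~\ref{obs:basic}(c), once we know that $b\notin\overline Y$. This could fail only for $b=y$; but then $h>g$, so $x\notin Y$ by (ii) and $\overline Y=Y$. Now $(\ast)$ shows that $X$ meets $\overline Y$. Since $X$ is balanced, it meets $Y$.

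It follows that, at stage $s$, a balanced set $X$ is a basin in $\Pref$ if and only if $X\cap Z$ is a basin in $\Pref_{-x}$. Indeed, if $x$ is listed directly after $y$ or not at all, then the predecessors of each element of $Z$ form a balanced set, and (i) takes care of $x$. Together, these equivalences give $(\ast)$ for the next edge.

Finally, let $w$ win in $\Pref_{-x}$. Then $\overline{\{w\}}$ is a basin at stage $r$ in $\Pref$. Its admissible enumeration starts with $w$, by (ii) if $w=y$. Hence $w$ wins in $\Pref$.
\end{proof}

River is not $124$-independent, by Example~\ref{ex:main}. It does tolerate the omission of (D2) or (D4). The proof extends the argument of \cite[Theorem~4.6]{river}, which shows that a Pareto-dominated alternative is a leaf of the diagram.

\begin{theorem}\label{thm:rv}
River is $123$-independent and $134$-independent. More generally, $\RV(\Pref)=\RV(\Pref_{-x})$ holds in any profile in which some edge $(y,x)$ satisfies \textup{(E1)}, \textup{(E3)}, and at least one of \textup{(E2)} and \textup{(E4)}.
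\end{theorem}

\begin{proof}
Suppose that River accepts an edge out of $x$, and let $(x,z)$ be the first. Until then, $z$ has no accepted incoming edge. So the edge $(y,z)$, which comes earlier by (E1), was rejected because the diagram contained a path from $z$ to $y$.

We claim that $(y,x)$ precedes $(x,z)$. This is immediate under (E4). Under (E2), the last edge $(u,y)$ of the path is preceded by $(u,x)$, which is preceded by $(y,x)$ by (E3). Now $(y,x)$ was accepted, since it is the first edge into $x$ and no edge out of $x$ had been accepted before it. But then $(x,z)$ closes a cycle, a contradiction.

Thus no edge out of $x$ is accepted, and $x$ is a leaf below $y$. No edge at $x$ affects the decision on an edge avoiding $x$. Deleting this leaf therefore gives the diagram for $\Pref_{-x}$, which has the same root.
\end{proof}

Combining these results yields the classification.

\begin{theorem}\label{thm:main}
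Let $\mathcal S$ be a family of subsets of $\{1,2,3,4\}$. There is a monotonic refinement of Split Cycle that is $S$-independent for all $S\in\mathcal S$ if and only if
\[
\mathcal S\subseteq\{1234,\,123,\,124\}
\qquad\text{or}\qquad
\mathcal S\subseteq\{1234,\,123,\,134\}.
\]
The first family is attained by Watershed and the second by River.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:mono} and~\ref{thm:ws} for Watershed, and from Proposition~\ref{prop:rvmono} and Theorem~\ref{thm:rv} for River. Conversely, every set other than $1234$, $123$, $124$, and $134$ is contained in $234$, $13$, $12$, or $14$. Theorem~\ref{thm:imp} excludes all of these, since $14$-independence implies both $124$- and $134$-independence. It also excludes that $\mathcal S$ contains both $124$ and $134$.
\end{proof}

Theorem~4.10 of \cite{river} is also stated for profiles with ties, given a \emph{quasi-Pareto-consistent} tiebreaker. We do not use that hypothesis, because it cannot be met on the full domain.

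\begin{observation}[$\star$]\label{obs:notb}
No tiebreaker function defined on all profiles with three voters and at most four alternatives is quasi-Pareto-consistent in the sense of \cite[Appendix~D]{river}.
\end{observation}

\section{Discussion}

On uniquely weighted profiles, monotonicity and immunity are compatible with more than independence of quasi-Pareto-dominated alternatives. Any one of the conditions (D2), (D3), and (D4) can be omitted, but no two at once. Among the notions in Definition~\ref{def:dom} that imply covering, Watershed is independent for every one for which some monotonic refinement of Split Cycle is.

River keeps two advantages. It is easy to compute, whereas our algorithm for Watershed examines all subsets of alternatives. Also, Watershed is not independent of clones \cite{tideman}. For instance, it elects $w$ when the edges $(c,b)$, $(w,a)$, $(a,b)$, $(b,w)$, $(w,c)$, $(a,c)$ have margins $12,10,8,6,4,2$. If $w$ is replaced by two tied clones $w$ and $w'$, then $\{c,w,b\}$ is a challenge to $w'$ and $\{c,w',b\}$ is a challenge to $w$, so neither clone wins. We leave open whether a resolute, monotonic, and $124$-independent refinement of Split Cycle can be independent of clones, or computable in polynomial time.

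\begin{thebibliography}{99}

\bibitem{debord}
B.~Debord. Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes d'agr\'egation associ\'ees. \emph{Math\'ematiques et Sciences Humaines} 97, 5--17 (1987).

\bibitem{river}
M.~D\"oring, M.~Brill, J.~Heitzig. The River Method. arXiv:2504.14195v1 (2025). Conference version: The River Voting Method, \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 40(20), 16846--16854 (2026). We follow the numbering and definitions of the arXiv version.

\bibitem{put}
M.~D\"oring, J.~Malanowski, S.~Neubert. Cost-Free Neutrality for the River Method. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 40 (2026). arXiv:2512.14409.

\bibitem{dung}
P.~M.~Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77, 321--357 (1995).

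\bibitem{dutta}
B.~Dutta. Covering sets and a new Condorcet choice correspondence. \emph{Journal of Economic Theory} 44, 63--80 (1988).

\bibitem{duttalaslier}
B.~Dutta, J.-F.~Laslier. Comparison functions and choice correspondences. \emph{Social Choice and Welfare} 16, 513--532 (1999).

\bibitem{electowiki}
Electowiki. Remarks on independence of covered alternatives in the entry ``Uncovered set.'' \texttt{electowiki.org}.

\bibitem{fishburn}
P.~C.~Fishburn. \emph{The Theory of Social Choice}. Princeton University Press (1973).

\bibitem{heitzig02}
J.~Heitzig. Social choice under incomplete, cyclic preferences. arXiv:math/0201285 (2002).

\bibitem{splitcycle}
W.~H.~Holliday, E.~Pacuit. Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. \emph{Public Choice} 197, 1--62 (2023).

\bibitem{stable}
W.~H.~Holliday, E.~Pacuit. Stable Voting. \emph{Constitutional Political Economy} 34, 421--433 (2023).

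\bibitem{greedoids}
B.~Korte, L.~Lov\'asz, R.~Schrader. \emph{Greedoids}. Springer (1991).

\bibitem{laslier}
J.-F.~Laslier. \emph{Tournament Solutions and Majority Voting}. Springer (1997).

\bibitem{malanowski}
J.~Malanowski. Conquering the Multiverse: The River Voting Method with Efficient Parallel Universe Tiebreaking. arXiv:2512.16414 (2025).

\bibitem{mcgarvey}
D.~C.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica} 21, 608--610 (1953).

\bibitem{schulze}
M.~Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. \emph{Social Choice and Welfare} 36, 267--303 (2011).

\bibitem{tideman}
T.~N.~Tideman. Independence of clones as a criterion for voting rules. \emph{Social Choice and Welfare} 4, 185--206 (1987).

\bibitem{zavist}
T.~M.~Zavist, T.~N.~Tideman. Complete independence of clones in the ranked pairs rule. \emph{Social Choice and Welfare} 6, 167--173 (1989).

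\end{thebibliography}

\appendix

\section{Monotonicity of River}

\begin{proof}[Proof of Proposition~\ref{prop:rvmono}]
Let $w$ win in $\Pref$, and let $\Pref'$ arise by raising $w$. Interleave the two runs as follows. Just before the run on $\Pref'$ processes an edge $g$ that does not leave $w$, let the run on $\Pref$ process all its outstanding edges before $g$, and also $g$ if it enters $w$ and is outstanding. Edges avoiding $w$ are processed simultaneously. Observation~\ref{obs:raise} shows that this is possible, and that an edge leaving $w$ is processed in $\Pref$ only after it has been processed in $\Pref'$.

Let $\rho(u)$ and $\rho'(u)$ be the roots of the trees containing $u$ in the current diagrams for $\Pref$ and $\Pref'$. We show that $\rho'(u)\in\{\rho(u),w\}$ holds for all $u$ throughout. For $u=w$, this proves the proposition. The invariant holds initially, and there are three kinds of edges.

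An edge $(z,w)$ is rejected in $\Pref$, so $\rho(z)=w$ from then on. If it is later processed in $\Pref'$, then $\rho'(z)=w$ and it is rejected again.

Processing $(w,z)$ in $\Pref'$ can only change values of $\rho'$ to $w$, and afterwards $z$ is not a root in $\Pref'$. Processing it later in $\Pref$ only affects alternatives $u$ with $\rho(u)=z$, and these have $\rho'(u)=w$.

Finally, let $(a,b)$ avoid $w$. Only alternatives $u$ with $\rho'(u)=b$ need to be checked. If there is one, then $\rho(u)=b$, so $b$ is a root in both diagrams. Whether or not the edge is accepted, the new roots of $u$ are the old values $\rho(a)$ and $\rho'(a)$. These satisfy the invariant.
\end{proof}

\section{Quasi-Pareto-Consistent Tiebreakers}

A tiebreaker function orders the edges of each profile by decreasing margin. The definition of quasi-Pareto consistency in \cite{river} includes the following three requirements.
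\begin{enumerate}[label=(T\arabic*),noitemsep,leftmargin=3.5em]
\item Deleting an alternative does not change the relative order of the remaining edges.
\item If $(y,x)$ and $(y',x)$ have equal margins, and $y$ quasi-Pareto-dominates $x$ while $y'$ does not, then $(y,x)$ comes first.
\item If $y$ quasi-Pareto-dominates $x$, then every edge $(x,z)$ comes after $(y,z)$.
\end{enumerate}

\begin{proof}[Proof of Observation~\ref{obs:notb}]
Take the rankings $a\succ c\succ b\succ d$, \ $b\succ c\succ d\succ a$, and $d\succ a\succ b\succ c$. The edges are $(a,b)$, $(a,c)$, $(b,c)$, $(b,d)$, $(c,d)$, and $(d,a)$, all with margin $1$. Here $b$ quasi-Pareto-dominates $c$, but $a$ does not, since $m(a,d)<m(c,d)$. By (T2), $(b,c)$ precedes $(a,c)$. After $d$ is deleted, $a$ quasi-Pareto-dominates $b$, so $(a,c)$ precedes $(b,c)$ by (T3). This contradicts (T1).
\end{proof}

\end{document}
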